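\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\ball}{\mathbb B}
\newcommand{\eps}{\varepsilon}

\title{Stationary Points in Nonlinear Control:\\ Faster Algorithms and the Optimal Complexity Exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The regularized iterative linear quadratic regulator finds an $\eps$-stationary point of a nonlinear control problem with $O(\eps^{-2})$ calls to an automatic-differentiation oracle. Under the same hypotheses, we lower this to $O(\eps^{-2+4/(d+p+2)})$, where $d$ and $p$ are the state and control dimensions. The exponent does not depend on the horizon. The algorithm is deterministic and makes one pass of forward dynamic programming before the local iterations. For $d\geq17$ we prove that, among bounds polynomial in the horizon, no randomized algorithm has a smaller exponent. For control-affine dynamics the bound improves to $O(\eps^{-2+4/(d+2)})$, which is optimal in the same sense for $d\geq18$.
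\end{abstract}

\section*{Introduction}
A control problem of horizon $\tau$ with controls in $\R^p$ has $\tau p$ variables, but each stage involves only the $m=d+p$ coordinates of one state and one control. The iterative linear quadratic regulator (ILQR) of \citet{LT04} uses this structure to make each iteration cheap. \citet{RSDH19} regularized ILQR and proved that it then finds a command with gradient norm at most $\eps$ after $O(\eps^{-2})$ calls to an automatic-differentiation oracle. This exponent is the one that gradient descent achieves on any smooth function.

We show that the stagewise structure also lowers the exponent. Let $\kappa=LR/\eps$, where $R$ bounds the states and controls of interest and $L$ bounds the curvature of the cost remaining from any stage. We give a deterministic algorithm that needs at most
\[
97\,\tau\,\kappa^{2m/(m+2)}+2
\]
calls (Theorem~\ref{thm:upper}). It applies to every problem covered by the analysis of Roulet et al., and also to running costs that are neither quadratic nor convex.

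We then show that $\Omega(\kappa^{2m/(m+2)}/\log^3\kappa)$ calls are necessary when $d\geq17$ and $\tau$ exceeds a constant multiple of $\log\kappa$ (Theorem~\ref{thm:lower}). This holds for randomized algorithms, with a quadratic final cost and quadratic penalties. For horizons polylogarithmic in $\kappa$, the two bounds agree up to logarithmic factors.

\paragraph{Related work.}
Other analyses of regularized Gauss-Newton methods give better constants with the same exponent $2$ \citep{DP19,MOT22}. Without further structure this exponent is necessary \citep{CDHS20,YG26}. It remains so in fixed dimension six or more if only the initial gap is bounded \citep{ZLS26,OPW26}. Faster rates are known under stronger hypotheses, such as surjective linearized dynamics \citep{RSFH22} or Lipschitz Hessians \citep{ABSZ25}. We assume neither.

On a cube of fixed dimension $n$ the exponent is below $2$. \citet{Vav93} showed this by balancing a grid search against a local descent, and our algorithm uses his balance. For $n\geq6$ the optimal exponents on the cube are $2-4/(n+1)$ for deterministic algorithms and $2-8/(n+4)$ for randomized ones \citep{BM24,OPW26}. In a control problem $n=\tau p$, so both tend to $2$ as the horizon grows. Our exponent is smaller than both once $\tau p>2m$.

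Our forward pass tests accumulated costs against shifted quadratics. This device and its second-order accuracy come from max-plus methods \citep{FM00,AGL08,GMQ11}. We use it to select among actual trajectories, so the algorithm never evaluates a state that it cannot reach. Pruned trees of trajectories were studied by \citet{AFS19}. The lower bound is related to two earlier constructions. Like \citet{CDHS20}, we exclude stationary points by giving the terms of a partial derivative a common sign, and we confine the variables by a weak quadratic. Like \citet{ZLS26}, we build the instance on a tree and count the leaves that lucky queries can skip. The additional task here is to pass the instance through a $d$-dimensional state without any loss in the exponent.

\section{Control problems and oracles}
Norms are Euclidean, $\ball(R)$ is the closed ball of radius $R$ about the origin, and $y^{(i)}$ is the $i$th coordinate of $y$.

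\paragraph{Problem.}
A command $\bar u=(u_0;\ldots;u_{\tau-1})\in\R^{\tau p}$ defines a trajectory $\tilde x(\bar u)=(x_1;\ldots;x_\tau)\in\R^{\tau d}$ through $x_0=\hat x_0$ and $x_{t+1}=\phi_t(x_t,u_t)$. The objective is
\[
f(\bar u)=\sum_{t=1}^{\tau}h_t(\tilde x_t(\bar u))+\sum_{t=0}^{\tau-1}g_t(u_t).
\]
All functions are continuously differentiable. We are given an initial command $\bar u^{0}$, and we write $S=\{\bar u:f(\bar u)\leq f(\bar u^{0})\}$ and $f^*=\inf f$. A command is \emph{$\eps$-stationary} if $\|\nabla f(\bar u)\|\leq\eps$. The dynamics are \emph{control-affine} if every $\phi_t(x,\cdot)$ is affine.

\paragraph{Automatic-differentiation oracle.}
The costs $h_t,g_t$ are known to the algorithm and the dynamics are not. In one \emph{call}, the algorithm submits $\bar u$ and receives $\tilde x(\bar u)$ from the forward pass. It may then choose $\bar z\in\R^{\tau d}$ and receive the gradient-vector product $\nabla\tilde x(\bar u)\bar z$. A gradient of $f$ costs one call. We also charge a full call for a forward pass alone.

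\paragraph{The known bound.}
Suppose that $h_t=0$ for $t<\tau$, that $h_\tau$ and the $g_t$ are convex quadratics, that the dynamics have locally Lipschitz gradients, and that $S$ is compact. \citet[Corollary~4.6]{RSDH19} show that regularized ILQR, started at $\bar u\in S$, finds an $\eps$-stationary point after at most
\begin{equation}\label{eq:known}
\Lambda\,\frac{f(\bar u)-f^*}{\eps^2}+K
\end{equation}
calls. Here $\Lambda$ is $2(2d+1)$ times a smoothness constant determined by $S$ and the step-sizes, and $K$ is a line-search overhead independent of $\eps$. The last two hypotheses enter through Lemmas 4.2 and 4.3 of that paper.

\paragraph{Tail costs.}
We state our constants in terms of the cost remaining from time $t$ under fixed controls. Set $J_\tau=0$ and
\[
J_t(x,u_t,\ldots,u_{\tau-1})=g_t(u_t)+h_{t+1}(\phi_t(x,u_t))+J_{t+1}(\phi_t(x,u_t),u_{t+1},\ldots,u_{\tau-1}),
\]
so that $f=J_0(\hat x_0,\cdot)$. Given $R$, let $X_t$ be the set of states reached at time $t$ by commands in $\ball(R)^\tau$.

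\begin{definition}\label{def:class}
A problem belongs to $\mathcal P(L,R)$ if the following hold.
\begin{enumerate}
\item[(i)] The set $\ball(R)^\tau$ contains $\bar u^{0}$ and a global minimizer of $f$, and $X_t\subset\ball(R)$ for $t<\tau$.
\item[(ii)] The gradient of $f$ is $L$-Lipschitz on $S$.
\item[(iii)] For $t<\tau$ and $z,z'\in X_t\times\ball(R)^{\tau-t}$, both $\nabla_xJ_t(z)$ and $\nabla_{u_t}J_t(z)$ have norm at most $LR$, and
\[
J_t(z')\leq J_t(z)+\nabla J_t(z)^\top(z'-z)+\tfrac L2\|z'-z\|^2.
\]
\end{enumerate}
\end{definition}

This definition adds no hypothesis to those behind~\eqref{eq:known}.

\begin{lemma}\label{lem:covers}
Suppose that the dynamics and costs have locally Lipschitz gradients and that $S$ is compact. After multiplying the states by a suitable positive constant, the problem belongs to some $\mathcal P(L,R)$.
\end{lemma}
\begin{proof}
Take $R$ with $S\subset\ball(R)^\tau$. The sets $X_t$ are compact, so rescaling the states gives (i), and it changes neither $f$ nor the number of calls. Each $\nabla J_t$ is bounded and Lipschitz on the compact convex set $\ball(R)\times\ball(R)^{\tau-t}$. Hence (ii) and (iii) hold for large $L$.
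\end{proof}

\section{Forward dynamic programming}\label{sec:sweep}
We first compute a command whose value is close to $f^*$, using forward passes only. Fix a problem in $\mathcal P(L,R)$.

\paragraph{Controls and anchors.}
Let $0<r\leq R$. Take a maximal $r$-separated subset of the sphere of radius $R$ in $\R^p$, and extend it to a maximal $r$-separated subset $\mathcal U$ of $\ball(R)$. Every point of the ball is within $r$ of $\mathcal U$, and every point of the sphere is within $r$ of a point of $\mathcal U$ on the sphere. Let the set $\mathcal Z$ of \emph{anchors} be a maximal $r$-separated subset of $\ball(3R/2)\subset\R^d$. Comparing volumes gives
\[
|\mathcal U|\leq(1+2R/r)^p\leq(4R/r)^p,\qquad |\mathcal Z|\leq(1+3R/r)^d\leq(4R/r)^d.
\]

\paragraph{The sweep.}
A \emph{prefix} $\sigma=(u_0;\ldots;u_{t-1})$ has an endpoint $x(\sigma)=x_t$ and a cost $W(\sigma)=\sum_{i<t}(g_i(u_i)+h_{i+1}(x_{i+1}))$. One call, on any completion of $\sigma$, gives both. Let $\mathcal K_0$ consist of the empty prefix. For $t=1,\ldots,\tau$, do the following.
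\begin{enumerate}
\item \emph{Extension.} Evaluate all prefixes in $\mathcal C_t=\mathcal K_{t-1}\times\mathcal U$.
\item \emph{Selection.} If $t<\tau$, form $\mathcal K_t$ by keeping, for each anchor $z\in\mathcal Z$, one minimizer of
\[
W(\sigma)+L\|x(\sigma)-z\|^2\quad\text{over }\sigma\in\mathcal C_t.
\]
\end{enumerate}
The output is a command of least cost in $\mathcal C_\tau\cup\{\bar u^{0}\}$.

For a set $\mathcal K$ of prefixes of length $t$, let $V(\mathcal K)$ be the minimum of $f(\sigma;\bar v)=W(\sigma)+J_t(x(\sigma),\bar v)$ over $\sigma\in\mathcal K$ and $\bar v\in\ball(R)^{\tau-t}$. Each step raises this value by a term of second order in $r$.

\begin{lemma}\label{lem:steps}
We have $V(\mathcal C_{t+1})\leq V(\mathcal K_t)+Lr^2$ for $0\leq t<\tau$, and $V(\mathcal K_t)\leq V(\mathcal C_t)+2Lr^2$ for $0<t<\tau$.
\end{lemma}
\begin{proof}
Let $(\sigma;u;\bar v)$ attain $V(\mathcal K_t)$. Then $u$ minimizes $J_t(x(\sigma),\cdot,\bar v)$ on $\ball(R)$, so the gradient of this function at $u$ is $-\nu u$ with $\nu\geq0$. If $\|u\|<R$, we can take $\nu=0$, and we pick any $u'\in\mathcal U$ within $r$ of $u$. If $\|u\|=R$, then $\nu\leq L$ by (iii), and we pick such a $u'$ on the sphere. In both cases
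\[
-\nu u^\top(u'-u)=\tfrac\nu2\|u'-u\|^2\leq \tfrac L2r^2.
\]
By (iii), replacing $u$ with $u'$ raises the cost by at most $Lr^2$.

Now let $(\sigma;\bar v)$ attain $V(\mathcal C_t)$, and put $x=x(\sigma)$ and $\lambda=\nabla_xJ_t(x,\bar v)$. The point $z^*=x-\lambda/(2L)$ lies in $\ball(3R/2)$. Let $z$ be an anchor within $r$ of $z^*$, let $\sigma'$ be the prefix kept for $z$, and put $e=x(\sigma')-x$. The selection rule gives
\[
W(\sigma')\leq W(\sigma)-L\|e\|^2-2L(x-z)^\top e\leq W(\sigma)-L\|e\|^2-\lambda^\top e+2Lr\|e\|.
\]
By (iii), $J_t(x+e,\bar v)\leq J_t(x,\bar v)+\lambda^\top e+\frac L2\|e\|^2$. Adding the two inequalities,
\[
f(\sigma';\bar v)-f(\sigma;\bar v)\leq2Lr\|e\|-\tfrac L2\|e\|^2\leq2Lr^2.\qedhere
\]
\end{proof}

\begin{proposition}\label{prop:sweep}
For every $N>0$, at most $\tau N+1$ calls suffice to find $\bar u\in S$ with
\[
f(\bar u)-f^*\leq48\,\tau LR^2N^{-2/m}.
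\]
For control-affine dynamics, $(p+1)\tau N+1$ calls give the same bound with $d$ in place of $m$.
\end{proposition}
\begin{proof}
If $N<4^m$, return $\bar u^{0}$. Applying (iii) at a global minimizer shows that its gap is at most $2\tau LR^2$, which is enough. Otherwise run the sweep with $r=4RN^{-1/m}$, so that $|\mathcal C_t|\leq N$. Since $V(\mathcal K_0)=f^*$, Lemma~\ref{lem:steps} gives $V(\mathcal C_\tau)\leq f^*+3\tau Lr^2$.

For control-affine dynamics, argue with $d$ in place of $m$, so that $|\mathcal K_t|\leq N$. For each $\sigma\in\mathcal K_t$, $p+1$ calls determine the affine map $\phi_t(x(\sigma),\cdot)$, and hence the endpoints and costs of all extensions of $\sigma$.
\end{proof}

\section{Total complexity}
A local method needs a number of calls proportional to its initial gap. We choose $N$ so that the sweep and the local method have comparable costs.

\begin{theorem}\label{thm:upper}
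Consider a problem in $\mathcal P(L,R)$, and let $\kappa=LR/\eps$ and $m=d+p$. The sweep followed by gradient descent with step-size $1/L$ finds an $\eps$-stationary point after at most
\[
97\,\tau\,\kappa^{2m/(m+2)}+2
\]
calls. For control-affine dynamics, $(p+97)\,\tau\,\kappa^{2d/(d+2)}+2$ calls suffice.
\end{theorem}
\begin{proof}
Let $\bar u\in S$ be nonstationary and put $\bar u_\gamma=\bar u-\gamma\nabla f(\bar u)$. The segment $[\bar u,\bar u_\gamma]$ lies in $S$ for small $\gamma>0$. Whenever it lies in $S$ and $0<\gamma\leq1/L$, condition (ii) gives $f(\bar u_\gamma)\leq f(\bar u)-\gamma\|\nabla f(\bar u)\|^2/2$, so $\bar u_\gamma$ is interior to $S$. As $S$ is closed, the segment extends to $\gamma=1/L$.

A step from a point that is not $\eps$-stationary therefore lowers $f$ by at least $\eps^2/(2L)$. From the point given by Proposition~\ref{prop:sweep}, gradient descent makes at most $96\tau\kappa^2N^{-2/m}+1$ calls. Take $N=\kappa^{2m/(m+2)}$, for which $\kappa^2N^{-2/m}=N$. The control-affine case is the same with $d$ in place of $m$.
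\end{proof}

The local phase may also be the regularized ILQR algorithm.

\begin{corollary}
Consider a problem in $\mathcal P(L,R)$ for which~\eqref{eq:known} holds. The sweep followed by regularized ILQR finds an $\eps$-stationary point after at most
$49\,\tau\,(\Lambda LR^2/\eps^2)^{m/(m+2)}+K+1$ calls.
\end{corollary}
\begin{proof}
Combine~\eqref{eq:known} with Proposition~\ref{prop:sweep} for $N=(\Lambda LR^2/\eps^2)^{m/(m+2)}$.
\end{proof}

\paragraph{Comparison.}
By Lemma~\ref{lem:covers}, these bounds are $o(\eps^{-2})$ on every problem covered by~\eqref{eq:known}. Their constants differ from those of~\eqref{eq:known}, which may be the smaller bound at moderate accuracy. Alternating the calls of the two algorithms achieves twice the smaller bound. Table~\ref{tab:exponents} lists the exponents, with their values on the two control-affine test problems of \citet{RSDH19}.

\begin{table}[ht]
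\centering
\begin{tabular}{|l|c|c|c|}
\hline
 & Exponent of $1/\eps$ & Pendulum & Two-link arm\\
\hline
Regularized ILQR & $2$ & $2$ & $2$\\
Deterministic search on a cube & $2-4/(\tau p+1)$ & $1.96$ & $1.98$\\
Randomized search on a cube & $2-8/(\tau p+4)$ & $1.92$ & $1.96$\\
Theorem~\ref{thm:upper} & $2-4/(d+p+2)$ & $6/5$ & $3/2$\\
Theorem~\ref{thm:upper}, control-affine & $2-4/(d+2)$ & $1$ & $4/3$\\
\hline
\end{tabular}
\caption{Complexity exponents. The examples have $\tau=100$ and $(d,p)=(2,1)$, $(4,2)$. The second and third rows concern box-constrained stationarity \citep{BM24,OPW26}.\label{tab:exponents}}
\end{table}

\paragraph{Unknown constants.}
Enumerate the positive rational guesses for $L$, $R$ and the scale of the states. Give the run with the $i$th guess a fraction $2^{-i}$ of the calls, and stop when any run sees a gradient of norm at most $\eps$. This preserves the exponent, at the price of a factor that depends on the problem but not on $\eps$.

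\paragraph{Arithmetic cost.}
Fix $d$ and $p$, let $\kappa\geq1$, and count the evaluation of one stage and its derivatives as $O(1)$ operations. With regular nets and stored endpoints, the sweep takes $O(\tau(R/r)^{2d+p})$ operations and the descent takes $O(\tau+\tau^2\kappa^2(r/R)^2)$. The choice $R/r=\kappa^{2/(2d+p+2)}$ gives a total of $O(\tau^2\kappa^{2-4/(2d+p+2)})$. The running time is thus also $o(\eps^{-2})$.

\section{Lower bound}
From now on, $C$ denotes a positive constant that depends only on $d$ and $p$ and may change between occurrences.

\begin{theorem}\label{thm:lower}
Let $d\geq17$, $p\geq1$ and $m=d+p$. There is a constant $C$ such that, whenever $\kappa=LR/\eps\geq C$ and $\tau\geq C\log\kappa$, every randomized algorithm making at most
\[
\frac{\kappa^{2m/(m+2)}}{C\log^3\kappa}
\]
calls fails to return an $\eps$-stationary point, with probability more than $1/2$, on some problem in $\mathcal P(L,R)$. This problem has $C^\infty$ dynamics, $h_t=0$ for $t<\tau$, and strongly convex quadratic $h_\tau$ and $g_t$. The bound holds even if a call returns all derivatives of all dynamics along the trajectory.

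For $d\geq18$, the same holds for control-affine dynamics with $d$ in place of $m$.
\end{theorem}

Taking $\tau=\lceil C\log\kappa\rceil$ shows that no bound polynomial in $\tau$ has a smaller exponent than Theorem~\ref{thm:upper}.

The hard objective of level $j$ consists of two objectives of level $j-1$ on shared variables. A hidden well switches from the first to the second, and the slope leading to this well appears only after the first has been solved. Both the depth of the objective and the work needed to solve it roughly double at each level.

\subsection{A recursive objective}
Fix a smooth even function $b$ that equals $1$ on $[-1/2,1/2]$, vanishes outside $(-1,1)$, and has $b'<0$ on $(1/2,1)$.

\paragraph{Locks.}
A \emph{lock} of dimension $\ell$, width $w\geq1$ and $n$ positions has range $\rho=4wn$ and $n^\ell$ \emph{candidates} $a\in\{0,4w,\ldots,4w(n-1)\}^\ell$. Its \emph{bump}, \emph{guide} and \emph{penalty} at $y\in\R^\ell$ are
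\[
B_a(y)=\prod_{i}b\Big(\frac{y^{(i)}-a^{(i)}}{w}\Big),\qquad G_a(y)=\sum_i\Gamma(y^{(i)}-a^{(i)}),\qquad \frac{\|y\|^2}{2\rho},
\]
where
\[
\Gamma(z)=-2\int_{|z|}^\infty\big(1-b(2t/w)\big)\,b\big(t/(4\rho)\big)\,dt.
\]
The function $\Gamma$ is smooth, even, nondecreasing on $[0,\infty)$, and zero for $|z|\geq4\rho$. It satisfies $-8\rho\leq\Gamma\leq0$, $|\Gamma'|+|\Gamma''|\leq C$, and $\Gamma'=2$ on $[w/2,2\rho]$. Bumps of distinct candidates have disjoint closed supports.

Fix $k\geq1$ and put $s_j=2^{j/2}$ and $w_j=2^{3j/10}$. Each level $j=1,\ldots,k$ has two locks.
\begin{itemize}
\item The \emph{large} lock has variable $y_j\in\R^m$, width $s_j$, $n_j=\lceil2^{j/m}\rceil$ positions and range $\rho_j$.
\item The \emph{small} lock has variable $q_j\in\R^5$, width $w_j$, $\lceil2^{j/5}\rceil$ positions and range $\rho'_j$.
\end{itemize}
The small lock serves as a relay, because its variable can be stored in the state and $y_j$ cannot. Each lock has at least $2^j$ candidates. Since $m\geq10$,
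\begin{equation}\label{eq:ranges}
\rho_j\leq8w_j^2,\qquad\rho'_j\leq8s_j\leq8w_j^2.
\end{equation}
Let $P$ be the sum of the penalties of the $2k$ locks.

\paragraph{Keys.}
Take a complete binary tree with root $o$ at level $k$ and leaves at level $0$. A node $v$ of level $j\geq1$ has children $v1,v2$ and \emph{owns} three keys: a candidate $a_v$ of the large lock of level $j$, and candidates $c_{v1},c_{v2}$ of the small lock of level $j$. All keys are independent and uniform. There is no key $c_o$, and we set $G_{c_o}=0$.

\paragraph{Objective.}
Fix a smooth nonincreasing $\omega_1$ that equals $1$ on $(-\infty,0.1]$ and $0$ on $[0.3,\infty)$, and let $\omega_2(\beta)=\omega_1(1-\beta)$. The gradient of $\prod_{i=1}^m b(z^{(i)})$ does not vanish on the compact set where this product lies in $[0.1,0.9]$. Fix $A$ such that some partial derivative has absolute value at least $2/A$ at each point of that set. Define
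\[
\Delta_0=0,\qquad D_j=\Delta_{j-1}+40\rho'_j+8m\rho_j,\qquad\Delta_j=2D_j+As_j.
\]
For a leaf $v$, let $F_v=0$ and $\theta_v=1$. For any node $v$ of level $j$, let
\[
H_v=F_v+\theta_v\,G_{c_v}(q_{j+1}).
\]
For a node $v$ of level $j\geq1$, write $\beta=B_{a_v}(y_j)$ and let
\begin{align}
F_v&=\omega_1(\beta)\big[H_{v1}+B_{c_{v1}}(q_j)G_{a_v}(y_j)+D_j\big]+\omega_2(\beta)H_{v2}-D_j-As_j\beta,\label{eq:F}\\
\theta_v&=\omega_2(\beta)B_{c_{v2}}(q_j).\nonumber
\end{align}
Thus $F_v$ depends on the variables of levels at most $j$. The value $\theta_v=1$ marks the node as finished and turns on the guide towards $c_v$. The next two lemmas are proved in Appendix~\ref{app:objective}.

\begin{lemma}\label{lem:regular}
For a node $v$ of level $j$, we have $-\Delta_j\leq F_v\leq0$ with $\Delta_j\leq Cs_j^2$, as well as $\|\nabla F_v\|\leq Cs_j$ and $\|\nabla^2F_v\|\leq Cj$. The bracket in~\eqref{eq:F} is nonnegative.
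\end{lemma}

\begin{lemma}\label{lem:stationary}
If $\|\nabla(F_o+P)\|<1$ at a point, then $\theta_o=1$ there.
\end{lemma}

\subsection{A search game}
A player tries to learn the keys by two kinds of moves. A \emph{test} names a key and a candidate and reveals whether they are equal. A \emph{request} reveals a key, and is allowed only in these cases:
\begin{itemize}
\item $a_v$ may be requested if $c_{v1}$ is known;
\item $c_v$ may be requested if $v$ is a leaf or is solved.
\end{itemize}
A key is \emph{known} after a request or a successful test. An internal node $v$ is \emph{solved} when $a_v$ and $c_{v2}$ are both known.

\begin{lemma}\label{lem:game}
A randomized player making at most $M$ moves solves the root with probability at most $2^{1-k}M$.
\end{lemma}
\begin{proof}
Call a key \emph{guessed} if it first becomes known through a test. Suppose that $v$ is solved and that none of the keys it owns was guessed. Then $a_v$ was requested, so $c_{v1}$ is known. Hence $c_{v1}$ and $c_{v2}$ were both requested, and each child is a leaf or is solved. By induction, if the root is solved, every leaf $v$ either had $c_v$ requested or lies below the owner of a guessed key. Writing $j(a)$ for the level of the owner of a key $a$, we get
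\begin{equation}\label{eq:count}
2^k\,\mathbf 1_{\{o\text{ solved}\}}\leq\#\text{requests}+\sum_{a\text{ guessed}}2^{j(a)}.
\end{equation}

Fix a key $a$ with $n\geq2^{j(a)}$ candidates, and condition on the other keys and the player's randomness. Run the player with every test of $a$ answered negatively, until it stops, requests $a$, or has tested every candidate. Suppose that it tests $r$ distinct candidates for $a$. The true run agrees with this one up to the first successful test of $a$, so $a$ is guessed with probability $r/n$. The true run tests $a$ at least $i$ times if $a$ is the $i$th of these candidates, and at least $r$ times if it is none of them. The expected number of such tests is therefore at least $r/2$, and
\[
2^{j(a)}\,\mathbb P(a\text{ guessed})\leq2\,\mathbb E[\#\text{tests of }a].
\]
It follows that the right side of~\eqref{eq:count} has expectation at most $2M$.
\end{proof}

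\subsection{From the objective to a control problem}
The next proposition is proved in Appendix~\ref{app:dynamics}.

\begin{proposition}\label{prop:realize}
Let $d\geq17$ and $\tau\geq\tau_0=k(d+6)+1$. There are $L_k=Ck$, $R_k=C2^{k(m+2)/(2m)}$ and, for each choice of keys, a problem in $\mathcal P(L_k,R_k)$ with $C^\infty$ dynamics and the following properties.
\begin{enumerate}
\item[(a)] The initial state, the initial command and the costs do not depend on the keys. We have $h_t=0$ for $t<\tau$ and $h_\tau=\|\cdot\|^2/2$, and the $g_t$ are strongly convex quadratics.
\item[(b)] The coordinates of the $q_j$ and $y_j$ are distinct coordinates of the command. If $u'$ collects the others, then $f=F_o+P+\|u'\|^2/2+\Delta_k+1$.
\item[(c)] At most $\tau_0$ of the dynamics depend on the keys. For any $t$ and $(x,u)$, at most five moves of the game determine $\phi_t$ in a neighborhood of $(x,u)$.
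\end{enumerate}
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $k$ be the largest integer with $2L_kR_k\leq\kappa$. For large $\kappa$ we have $k\geq5$, $k\leq C\log\kappa$, and
\[
2^k\geq C^{-1}(\kappa/\log\kappa)^{2m/(m+2)}.
\]
In the problems of Proposition~\ref{prop:realize}, dilate states and controls by $R/R_k$ and multiply the costs by $LR^2/(L_kR_k^2)$. The resulting problems belong to $\mathcal P(L,R)$. Gradients are multiplied by $LR/(L_kR_k)\geq2\eps$, so an $\eps$-stationary point corresponds to a point where the original gradient has norm at most $1/2$.

By (c), a player can simulate $Q$ calls, with all derivatives, in $5\tau_0Q$ moves. If the algorithm succeeds, Lemma~\ref{lem:stationary} shows that its output satisfies $B_{a_o}(y_k)>0$ and $B_{c_{o2}}(q_k)>0$. Two more tests then solve the root. By Lemma~\ref{lem:game}, the success probability averaged over the keys is at most $2^{1-k}(5\tau_0Q+2)$. This is less than $1/2$ for $Q\leq2^k/(40\tau_0)$, which gives the stated bound. The control-affine case uses the modification in Appendix~\ref{app:variants}.
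\end{proof}

\paragraph{Scope.}
Constants for the tail costs cannot be avoided. If condition (iii) is imposed only at $t=0$, then for $d\geq17$ no bound polynomial in $\tau$ has an exponent below $2$ (Appendix~\ref{app:variants}). We do not determine the optimal exponent for $d<17$, or the optimal power of $\tau$. The derivatives of the individual dynamics in our hard problems are not bounded uniformly in $\kappa$, so the lower bound does not cover the smaller class in which these are bounded as well.

\appendix
\section{Analysis of the hard objective}\label{app:objective}
Call a function a \emph{cutoff at scale $\lambda$} if its derivatives of orders $0,1,2$ are bounded by $C$, $C/\lambda$, $C/\lambda^2$. For $M\geq1$, say that it has \emph{size $(\lambda,M)$} if they are bounded by $C\lambda^2$, $C\lambda$, $CM$. A product of boundedly many cutoffs at scales at least $\lambda$ is a cutoff at scale $\lambda$, and so is a fixed smooth function of such a product. Multiplication by a cutoff at scale $\lambda$ preserves size $(\lambda,M)$.

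\begin{proof}[Proof of Lemma~\ref{lem:regular}]
Suppose that $-\Delta_{j-1}\leq F_{vi}\leq0$ for $i=1,2$. The small and large guides of level $j$ take values in $[-40\rho'_j,0]$ and $[-8m\rho_j,0]$. So the bracket in~\eqref{eq:F} lies in $[0,D_j]$ and $H_{v2}$ lies in $[-D_j,0]$, which gives $-\Delta_j\leq F_v\leq0$. By~\eqref{eq:ranges}, $\Delta_j\leq2\Delta_{j-1}+C2^{3j/5}$, and hence $\Delta_j\leq C2^j$.

By~\eqref{eq:ranges}, both guides have size $(w_j,1)$. The functions $\theta_{vi}$ and $B_{c_{v1}}$ are cutoffs at scale $w_j$, while $\beta$ and $\omega_i(\beta)$ are cutoffs at scale $s_j\geq w_j$. Therefore
\[
F_v-\omega_1(\beta)F_{v1}-\omega_2(\beta)F_{v2}
\]
has size $(s_j,1)$, with constants that do not involve the recursion. Since $\omega_1+\omega_2\leq1$ and $|F_{vi}|\leq Cs_j^2$,
\[
\sup\|\nabla F_v\|\leq\max_i\sup\|\nabla F_{vi}\|+Cs_j.
\]
Summing over levels gives $\|\nabla F_v\|\leq Cs_j$. With this bound, the same decomposition gives $\sup\|\nabla^2F_v\|\leq\max_i\sup\|\nabla^2F_{vi}\|+C$, and we sum again.
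\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:stationary}]
Call a function \emph{flat} at a point if all its partial derivatives there are less than $1$ in absolute value. First consider one lock, a coordinate with $y^{(i)}\neq a^{(i)}$, and the sign $\sigma$ of $y^{(i)}-a^{(i)}$. Since $0\leq a^{(i)}\leq\rho$,
\begin{equation}\label{eq:signs}
\sigma\,\partial_iB_a\leq0,\qquad\sigma\,\partial_iG_a\geq0,\qquad\frac{\sigma y^{(i)}}{\rho}\geq\frac{|y^{(i)}-a^{(i)}|}{\rho}-1.
\end{equation}
As $\Gamma'=2$ on $[w/2,2\rho]$, we get $\sigma(\partial_iG_a+y^{(i)}/\rho)\geq1$ whenever $|y^{(i)}-a^{(i)}|\geq w/2$. Hence, for every $\gamma\leq0$,
\begin{equation}\label{eq:lock}
G_a+\gamma B_a+\frac{\|\cdot\|^2}{2\rho}\text{ is flat at }y\quad\Longrightarrow\quad B_a(y)=1.
\end{equation}

We prove the following by induction on the level $j$ of $v$: if $\gamma\leq0$ and $F_v+\gamma\theta_v+P$ is flat in the variables of levels at most $j$, then $\theta_v=1$. For a leaf there is nothing to prove. For $j\geq1$ there are three cases.

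Suppose that $0.1\leq\beta\leq0.9$. With $\beta$ regarded as a separate argument, the derivative of $F_v+\gamma\theta_v$ in $\beta$ is
\[
\omega_1'(\beta)\big[H_{v1}+B_{c_{v1}}G_{a_v}+D_j\big]+\omega_2'(\beta)\big(H_{v2}+\gamma B_{c_{v2}}\big)-As_j\leq-As_j.
\]
By the choice of $A$, some coordinate of $y_j$ has $|\partial_i\beta|\geq2/(As_j)$. By~\eqref{eq:signs}, $\sigma\,\partial_i(F_v+\gamma\theta_v+P)\geq2+0-1$ for this coordinate, which contradicts flatness.

Suppose that $\beta<0.1$, so that $\omega_1(\beta)=1$ and $\omega_2(\beta)=0$ nearby. Up to a constant, the function of the lower-level variables is $F_{v1}+G_{c_{v1}}(q_j)\theta_{v1}+P$. By induction, $\theta_{v1}=1$. The function of $q_j$ is then $G_{c_{v1}}+G_{a_v}(y_j)B_{c_{v1}}+P$ up to a constant, so~\eqref{eq:lock} gives $B_{c_{v1}}(q_j)=1$. The function of $y_j$ is then locally $G_{a_v}-As_jB_{a_v}+P$ up to a constant. Now~\eqref{eq:lock} gives $\beta=1$, a contradiction.

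Thus $\beta>0.9$, so $\omega_1(\beta)=0$ and $\omega_2(\beta)=1$. Induction gives $\theta_{v2}=1$ as before. The function of $q_j$ is $G_{c_{v2}}+\gamma B_{c_{v2}}+P$ up to a constant. By~\eqref{eq:lock}, $B_{c_{v2}}(q_j)=1$, and hence $\theta_v=1$. The lemma is the case $v=o$, $\gamma=0$.
\end{proof}

\section{Construction of the hard dynamics}\label{app:dynamics}
Put $s=s_k$. We first compute $F_o$ with $17$ real registers that range over a long thin tube. We then fold the tube into a ball of $\R^d$.

\subsection{Registers}
The registers are a running sum $\alpha$, a weight $\pi$, an address $\zeta\in\R^2$, two stored vectors $q',q\in\R^5$, and three scratch values $\xi,\mu,\eta$.

Give the nodes of level $j$ distinct addresses $\zeta_v\in8s_j\{1,\ldots,\lceil2^{(k-j)/2}\rceil\}^2$, so that $\|\zeta_v\|\leq Cs$. Let $\psi_v(\zeta)=\prod_{i=1}^2b((\zeta^{(i)}-\zeta_v^{(i)})/s_j)$, and define $\tilde\psi_v$ likewise with $2s_j$ in place of $s_j$. Then $\tilde\psi_v=1$ on the support of $\psi_v$, and the $\tilde\psi_v$ of one level have disjoint supports. We also fix the following smooth functions, independently of the keys.
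\begin{itemize}
\item $\omega_3:\R\to[0,1]$ equals $0$ on $(-\infty,0.4]$ and $1$ on $[0.6,\infty)$.
\item $\operatorname{dig}_j:\R\to[0,n_j-1]$ equals $l$ on $[(4l-1)s_j,(4l+1)s_j]$ for $l=0,\ldots,n_j-1$.
\item $\operatorname{clip}:\R\to[-41s,41s]$ is nondecreasing and is the identity on $[-40s,40s]$.
\end{itemize}
Since $5\rho'_j\leq40s$, clipping a coordinate changes no bump or guide of a small lock.

Initially $\zeta=\zeta_o$, $\pi=\mu=1$, and the other registers are zero. The stages form blocks $j=k,k-1,\ldots,0$, in this order. Within block $j$, sums over $v$ run over the nodes of level $j$, and $y=y_j$ and $\Gamma$ refer to the large lock. Updates within a stage are simultaneous, and registers not mentioned are unchanged. A block $j\geq1$ has $d+6$ stages.

\paragraph{Loading stages.}
In five stages, the first control coordinate is $q_j^{(1)},\ldots,q_j^{(5)}$ in turn. Each stage drops the first entry of $(q';q)$, shifts the others, and appends the clipped control. Afterwards $q'$ is the former $q$, and $q$ is the clipped $q_j$.

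\paragraph{Reading stages.}
In stage $i=1,\ldots,d$, the first control coordinate is $y^{(i)}$, and
\begin{gather*}
\xi\leftarrow\xi+n_j^{i-1}\operatorname{dig}_j(y^{(i)}),\qquad\mu\leftarrow\mu\sum_{l=0}^{n_j-1}b(y^{(i)}/s_j-4l),\\
\eta\leftarrow\eta+D_j^{-1}\sum_v\psi_v(\zeta)B_{c_{v1}}(q)\,\Gamma(y^{(i)}-a_v^{(i)}).
\end{gather*}

\paragraph{Closing stage.}
The control is $(y^{(d+1)},\ldots,y^{(m)})$. With $\xi_v=\sum_{i\leq d}n_j^{i-1}a_v^{(i)}/(4s_j)$, put
\begin{align*}
\beta_v&=\mu\,b(4(\xi-\xi_v))\prod_{i>d}b\big((y^{(i)}-a_v^{(i)})/s_j\big),\\
\eta_v&=\eta+D_j^{-1}B_{c_{v1}}(q)\sum_{i>d}\Gamma(y^{(i)}-a_v^{(i)}),\\
I_v&=D_j\,\omega_1(\beta_v)(\eta_v+1)-D_j-As_j\beta_v+\omega_2(\beta_v)B_{c_{v2}}(q)G_{c_v}(q').
\end{align*}
The stage resets $(\xi,\mu,\eta)$ to $(0,1,0)$ and sets
\begin{gather*}
\alpha\leftarrow\alpha+\pi\sum_v\psi_v(\zeta)I_v,\qquad\pi\leftarrow\pi\sum_v\psi_v(\zeta)\big(\omega_1(\beta_v)+\omega_2(\beta_v)\big),\\
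\zeta\leftarrow\sum_v\tilde\psi_v(\zeta)\big[(1-\omega_3(\beta_v))\zeta_{v1}+\omega_3(\beta_v)\zeta_{v2}\big].
\end{gather*}

\paragraph{Output.}
Block $0$ is a single stage, which outputs $T=\alpha+\pi\sum_v\psi_v(\zeta)G_{c_v}(q)$. There are $\tau_0$ stages in all.

\begin{lemma}\label{lem:output}
From arbitrary register values before any stage of block $j\geq1$, the output is
\begin{equation}\label{eq:tail}
T=\alpha+\pi\sum_v\psi_v(\zeta)\big[I_v+\omega_1(\beta_v)H_{v1}+\omega_2(\beta_v)H_{v2}\big].
\end{equation}
Here $I_v$ and $\beta_v$ are evaluated at the closing stage, and $H_{vi}$ is evaluated with the register $q$ of that stage in place of $q_j$. From the initial values, $T=F_o$.
\end{lemma}
\begin{proof}
We also prove the following claim by induction. If block $j$ starts with $\zeta=\zeta_v$ for a node $v$ of level $j$ and with $(\xi,\mu,\eta)=(0,1,0)$, then $T=\alpha+\pi H_v$, with the current $q$ in place of $q_{j+1}$. For $j=0$ this is the definition.

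Assume the claim for $j-1$. At the closing stage of block $j$, at most one product $\psi_v(\zeta)\omega_i(\beta_v)$ with $i\in\{1,2\}$ is nonzero. If there is one, the new address is exactly $\zeta_{vi}$ and the claim applies. If there is none, the new weight is zero and nothing more is added to $\alpha$. This proves~\eqref{eq:tail}.

Now start block $j$ as in the claim. If $\mu\neq0$ after the reading stages, each $y^{(i)}$ with $i\leq d$ is within $s_j$ of a unique $4l_is_j$, and $\xi$ is the integer with digits $l_i$ in base $n_j$. Then $b(4(\xi-\xi_v))$ is $1$ if these are the digits of $\xi_v$, and $0$ otherwise. So $\beta_v=B_{a_v}(y)$, and this also holds when $\mu=0$, as both sides vanish. Moreover $D_j\eta_v=B_{c_{v1}}(q_j)G_{a_v}(y)$. By~\eqref{eq:F}, the bracket in~\eqref{eq:tail} equals $H_v$. This proves the claim, and $H_o=F_o$.
\end{proof}

Store the registers in the vector
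\[
z=(s\xi;\ \alpha/s;\ s\pi;\ s\mu;\ s\eta;\ \zeta;\ q';\ q)\in\R^{17}.
\]
Pad it to $\R^d$ with coordinates that every stage ignores and sets to zero. Along the trajectory of any command, we have $0\leq\xi\leq n_k^d$, $\pi,\mu\in[0,1]$ and $\eta,\eta_v\in[-1,0]$. Also $|I_v|\leq C2^j$, so $|\alpha|\leq Cs^2$, and $\zeta,q',q$ have norm at most $Cs$. There is therefore a constant $C_0\geq1$ such that, with $\lambda=C_0s$,
\begin{equation}\label{eq:core}
z/\lambda\in\Omega_0=[0,n_k^d]\times\ball(1)\subset\R\times\R^{d-1}\quad\text{along every trajectory.}
\end{equation}

\begin{lemma}\label{lem:size}
Let $T_t$ be the output as a function of $z$ at time $t$ and of the remaining controls. Then $T_t$ has size $(s,k)$ on the set where $z/\lambda\in\R\times\ball(3)$.
\end{lemma}
\begin{proof}
On this set, $\alpha$ has size $(s,1)$ and $\pi,\mu,\eta$ are cutoffs at scale $s$. This settles block $0$. Suppose that $t$ is in block $j\geq1$ and that $i_0$ reading stages have been completed. In terms of the current registers,
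\[
\beta_v=\mu\sum_{l_{i_0+1},\ldots,l_d}b\Big(4\Big(\xi+\sum_{i_0<i\leq d}n_j^{i-1}l_i-\xi_v\Big)\Big)\prod_{i_0<i\leq d}b\Big(\frac{y^{(i)}}{s_j}-4l_i\Big)\prod_{i>d}b\Big(\frac{y^{(i)}-a_v^{(i)}}{s_j}\Big),
\]
where $0\leq l_i<n_j$. The function $\operatorname{dig}_j$ no longer appears, and the summands have disjoint supports. So $\beta_v$ is a cutoff at scale $s_j$, as is $\psi_v$.

On the support of $\psi_v$, the quantity $D_j\eta_v$ is $D_j\eta$ plus at most $m$ products of $\Gamma$ with cutoffs at scale $w_j$. By~\eqref{eq:ranges}, it has size $(s_j,1)$, and so does $B_{c_{v2}}(q)G_{c_v}(q')$. Hence $I_v$ has size $(s_j,1)$. By Lemma~\ref{lem:regular} and its proof, $H_{vi}$ has size $(s_j,j)$. Clipping changes none of these functions. The conclusion follows from~\eqref{eq:tail}, since the $\psi_v$ have disjoint supports.
\end{proof}

\subsection{Folding}
\begin{lemma}\label{lem:fold}
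For every integer $n\geq1$, there is a smooth diffeomorphism $E$ from
\[
\Omega=(-3,n^d+3)\times\{r\in\R^{d-1}:\|r\|<3\}
\]
onto an open subset of $\ball(Cn)\subset\R^d$, such that the first and second derivatives of $E^{-1}$ are bounded by $C$.
\end{lemma}
\begin{proof}
Divide $[0,100n]^d$ into $n^d$ cubes of side $100$. Order them so that consecutive cubes share a face, by traversing successive layers in alternating directions. Choose an entry face for the first cube and an exit face for the last, so that each cube has two distinct marked faces. In each cube, join the centers of these faces. Use a segment if they are opposite. Otherwise use a congruent copy of one fixed smooth planar elbow, which is straight and perpendicular to the faces near its ends. Choose the elbow with curvature at most $1/6$ and with normal discs of radius $3$ that are disjoint and, except at its ends, interior to the cube.

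The pieces form a smooth unit-speed curve $\gamma$ of length at least $70n^d$, whose normal discs of radius $3$ are disjoint. Start its parameter at $-3$. Take a parallel orthonormal normal frame $N_i$, so that $N_i'=-(N_i^\top\gamma'')\gamma'$, and set $E(t,r)=\gamma(t)+\sum_ir^{(i)}N_i(t)$. This map is injective, and its Jacobian has singular values in $[1/2,3/2]$. Its second derivatives are bounded because $\gamma''$ and $\gamma'''$ are. The inverse function theorem gives the result.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:realize}]
\emph{Dynamics and costs.} Apply Lemma~\ref{lem:fold} with $n=n_k$. Encode the registers as $x=\lambda E(z/\lambda)$ and decode them as $z=\lambda E^{-1}(x/\lambda)$. Replace these two maps by smooth maps on all of $\R^d$ that agree with them near the compact sets $\lambda\Omega_0$ and $\lambda E(\Omega_0)$ respectively. They do not depend on the keys.

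Let $\hat x_0$ encode the initial registers. Each dynamic decodes the state, performs its stage, and encodes the result. The last one instead returns $(\varphi(T+\Delta_k+1);0;\ldots;0)$, where $\varphi$ is smooth and $\varphi(t)=\sqrt{2t}$ for $t\geq1/2$. If $\tau>\tau_0$, begin with $\tau-\tau_0$ stages $\phi_t(x,u)=x$. Take $\bar u^{0}=0$ and $h_\tau=\|\cdot\|^2/2$, and split $P+\|u'\|^2/2$ into the penalties $g_t$. Lemmas~\ref{lem:regular} and~\ref{lem:output} give (a) and (b).

\emph{Constants.} Let $\chi$ be a smooth cutoff at scale $1$ with compact support in $\Omega$, equal to $1$ near $\Omega_0$. Put $\bar T_t(x,\cdot)=\chi(z/\lambda)T_t(z,\cdot)$ with $z=\lambda E^{-1}(x/\lambda)$, and extend it by zero outside $\lambda E(\Omega)$. The map $x\mapsto z$ has first derivatives at most $C$ and second derivatives at most $C/s$. By Lemma~\ref{lem:size}, $\bar T_t$ is smooth and has size $(s,k)$ on the whole space.

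By~\eqref{eq:core} and continuity,
\[
J_t=\bar T_t+\Delta_k+1+\sum_{t'\geq t}g_{t'}
\]
near every point whose state is reachable at time $t$. The right side has Hessian norm at most $Ck$ everywhere, and its gradient in $(x,u_t)$ has norm at most $Cs+\|u_t\|$. This gives (ii) and (iii) of Definition~\ref{def:class} with $L_k=Ck$, for every $R\geq s$.

The states before time $\tau$ have norm at most $Csn_k$. The objective is coercive, so it has a minimizer. The partial derivative of $F_o$ in a coordinate vanishes when the absolute value of that coordinate exceeds five times the range of its lock. At a minimizer, every coordinate is therefore at most $Csn_k$ in absolute value. Since $sn_k\leq2\cdot2^{k(m+2)/(2m)}$, condition (i) holds with the stated $R_k$.

\emph{Simulation.} Decode the given state. Loading stages use no key. In any other stage, at most one node $v$ of the current level has $\zeta$ in the support of $\tilde\psi_v$, and the terms of the other nodes vanish nearby. If there is no such node, no move is needed. In block $0$, request $c_v$.

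In a reading or closing stage, at most one small candidate has $q$ in the support of its bump. Test it against $c_{v1}$ and $c_{v2}$. In a closing stage, at most one candidate for $a_v$ satisfies both $|\xi-\xi_v|\leq1/4$ and $|y^{(i)}-a_v^{(i)}|\leq s_j$ for all $i>d$. Test it against $a_v$. When a test fails or has no candidate, the corresponding factor $B_{c_{v1}}$, $B_{c_{v2}}$ or $\beta_v$ vanishes identically nearby. So these factors are now determined near the point.

The only other occurrences of keys are in guides. The guide of $a_v$ is multiplied by $B_{c_{v1}}(q)$. It is needed only if the test of $c_{v1}$ succeeded, and then $a_v$ may be requested. For $v\neq o$, the guide of $c_v$ is multiplied by $\omega_2(\beta_v)B_{c_{v2}}(q)$. It is needed only if the tests of $a_v$ and $c_{v2}$ both succeeded, and then $c_v$ may be requested. This makes at most five moves and proves (c).
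\end{proof}

\subsection{Two variants}\label{app:variants}
\paragraph{Control-affine dynamics.}
Let $d\geq18$. Take the problems above with state dimension $d-1$, control dimension $1$ and horizon $\tau-1$, so that the large locks have dimension $d$. Add a state coordinate $e$, initially zero, that delays the control by one stage:
\[
\phi'_0((x;e),u)=(x;u^{(1)}/2),\qquad\phi'_{t+1}((x;e),u)=(\phi_t(x,2e);u^{(1)}/2).
\]
At the last stage, set the new coordinate to zero instead. Penalize each unused control coordinate by half its square. These dynamics are control-affine. Up to constants and quadratic penalties, their tail costs are the functions $\bar T_t$ with one control replaced by $2e$. The bounds above are uniform in the controls, and $|e|\leq R/2$ for controls in $\ball(R)$. After enlarging $L_k$ and $R_k$ by constant factors, Proposition~\ref{prop:realize} therefore holds with $d$ in place of $m$. The proof of Theorem~\ref{thm:lower} applies unchanged.

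\paragraph{No condition on the tail costs.}
Let $d\geq17$, and suppose that (iii) is required only at $t=0$. For any fixed $d'\geq d$, carry out the register construction with $d'$ reading stages per block and $m'=d'+p$. It still uses $17$ registers. Instead of folding, multiply the registers by a constant so that they stay in the unit ball of $\R^d$, and let the first stage ignore its state and use the initial register values. The remaining conditions concern only $f$, and they follow from Lemma~\ref{lem:regular} and the bound on its minimizer. The proof of Theorem~\ref{thm:lower} then gives the exponent $2m'/(m'+2)$ at a horizon $O(\log\kappa)$, with constants depending on $d'$. This exponent tends to $2$ as $d'$ grows.

\end{document}
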